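# On the price of model irrelevance: an exact approximation threshold and a computational separation from bisimulation

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate model irrelevance gives stronger performance guarantees than approximate bisimulation. We determine exactly how much accuracy is lost when a model-irrelevant abstraction has to be found efficiently. If a Markov Decision Process (MDP) has an $(\epsilon_R,\epsilon_P)$-approximate model-irrelevant abstraction with $k$ states, a randomized polynomial-time algorithm finds one with at most $k$ states and errors $(k\epsilon_R,(k-1)\epsilon_P)$. For every $k\ge3$, improving either factor is NP-hard, even if the output may keep almost all of the original states. At $\epsilon_P=2/(k-1)$, where the guarantee becomes trivial, every nontrivial guarantee becomes NP-hard. The best $k$-state bisimulation abstraction, in contrast, can be approximated within a factor of two. We also prove a sharp converse to the implication from model irrelevance to bisimulation, and extend the hardness to abstractions that are only required to predict the values of abstract policies.

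## 1 Introduction

State abstraction replaces a large MDP by a small one whose states are blocks of original states. Two approximate criteria for forming blocks are widely used. Model irrelevance [2, 10] asks that states in a block have similar rewards and similar probabilities of entering each block. Bisimulation abstraction asks that they be close in the metric of [4].

Tercan and Ozay [12] showed that the first criterion implies the second, and that a given abstraction can satisfy the second while violating the first as badly as possible. Their suboptimality bound for bisimulation is also larger, by two factors of the horizon, than the known bound for model irrelevance. This raises a basic question. If an MDP has a small and accurate model-irrelevant abstraction, can we find a comparable one, or must we settle for bisimulation?

Exact minimization is known to be hard. Dean, Givan and Leach [2] state NP-completeness for a version with a tolerance for each block. Even-Dar and Mansour [3] prove NP-hardness of finding a minimal approximately equivalent MDP and give a bicriteria algorithm for that problem. The closest work is by Kiefer and Tang [9], who prove NP-hardness for five-state approximate quotients of Markov chains by a reduction from Subset Sum. Their algorithms control the error, while the size of the output is assessed experimentally. We know of no earlier result that determines the approximability of the error.

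In this paper, we show that the optimal factors for $k$ abstract states are exactly $k$ for rewards and $k-1$ for transitions. Allowing more abstract states does not help. In particular, for any fixed $\epsilon>0$, knowing that $O(1/\epsilon)$ states suffice for error $\epsilon$ does not enable an efficient algorithm to remove even one percent of the states with nontrivial errors, unless P = NP.

We then compare this with bisimulation, whose approximation factor does not depend on $k$. On the same instances, a small abstraction that yields a near-optimal policy is easy to find, while one that evaluates all of its own policies is NP-hard to find.

## 2 Preliminaries

Let $\mathrm M=(\mathcal S,\mathcal A,\mathrm P,r,\gamma)$ be a finite MDP with $n$ states, rewards in $[0,1]$ and $\gamma\in(0,1)$, given as a table of rational numbers. We identify an abstraction $\phi$ with a partition of $\mathcal S$ into $|\phi|$ blocks. We write $\mathrm P^\phi(s,a)$ for the distribution of the block of the next state.

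**Definition 1.** *The reward error and the transition error of $\phi$ are*

$$e_R(\phi)=\max|r(s,a)-r(t,a)|,\qquad e_P(\phi)=\max\|\mathrm P^\phi(s,a)-\mathrm P^\phi(t,a)\|_1,$$

*where the maxima are over all actions $a$ and all $s,t$ in a common block. We call $\phi$ an $(\epsilon_R,\epsilon_P)$-approximate model-irrelevant abstraction, or an $(\epsilon_R,\epsilon_P)$-abstraction for short, if $e_R(\phi)\le\epsilon_R$ and $e_P(\phi)\le\epsilon_P$.*

Every partition is a $(1,2)$-abstraction, so only $e_R<1$ and $e_P<2$ are nontrivial requirements.

**Definition 2.** *The bisimulation metric $d_{\rm fix}$ is the fixed point of*

$$F(d)(s,t)=\max_a\big\{(1-\gamma)|r(s,a)-r(t,a)|+\gamma\,T_K(d)(\mathrm P(\cdot|s,a),\mathrm P(\cdot|t,a))\big\},$$

*where $T_K(d)$ is the optimal transport cost under $d$. The bisimulation error $e_B(\phi)$ is the largest $d_{\rm fix}$-diameter of a block.*

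The abstract MDP averages rewards and transitions uniformly over each block. Let $\pi_\phi$ be its optimal policy, applied in $\mathrm M$ through $\phi$. The following bounds are known:

$$\|V^*-V^{\pi_\phi}\|_\infty\le\frac{2e_R(\phi)}{1-\gamma}+\frac{\gamma e_P(\phi)}{(1-\gamma)^2},\tag{1}$$

$$e_B(\phi)\le e_R(\phi)+\frac{\gamma e_P(\phi)}{2(1-\gamma)},\qquad \|V^*-V^{\pi_\phi}\|_\infty\le\frac{2e_B(\phi)}{(1-\gamma)^3}.\tag{2}$$

For (1), see [7] or [12, Theorem 1]. The two parts of (2) are Lemma 1 and Theorem 2 of [12].

## 3 The Approximation Threshold of Model Irrelevance

Our main result consists of an algorithm and a matching lower bound.

**Theorem 1.** *Let $k\ge2$ and $\epsilon_R,\epsilon_P\ge0$ be given, and suppose that $\mathrm M$ has an $(\epsilon_R,\epsilon_P)$-abstraction with at most $k$ blocks. A randomized algorithm finds a $(k\epsilon_R,(k-1)\epsilon_P)$-abstraction with at most $k$ blocks, in expected time polynomial in the input size and $k$. For each fixed $k$, a deterministic polynomial-time algorithm does the same.*

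**Theorem 2.** *Fix $k\ge3$ and $\eta>0$. In each item below, it is NP-hard to distinguish the two cases. The tolerances are arbitrary fixed rationals in the stated ranges, and the number of actions depends only on them and on $k$.*

*(a) Let $0<\epsilon\le 2/(k-1)$.*

- *Yes: there is a $(0,\epsilon)$-abstraction with $k$ blocks.*
- *No: every abstraction with $e_R<1$ and $e_P<(k-1)\epsilon$ has at least $n-n^\eta$ blocks.*

*(b) Let $0<\epsilon\le1/k$ and $0<\epsilon'\le1$.*

- *Yes: there is an $(\epsilon,\epsilon')$-abstraction with $k$ blocks.*
- *No: every abstraction with $e_R<k\epsilon$ and $e_P<2$ has at least $n-n^\eta$ blocks.*

Thus, unless P = NP, constant factors $(\alpha_R,\alpha_P)$ are achievable in polynomial time for a given $k\ge3$ **if and only if $\alpha_R\ge k$ and $\alpha_P\ge k-1$.** The difficulty persists with very few actions.

**Theorem 3.** *The following problems are NP-hard.*

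*(a) Fix $0<\epsilon\le1$. For suitable $k=O(\epsilon^{-2})$ and $c>0$, distinguish two-action MDPs that have a $(0,\epsilon)$-abstraction with $k$ blocks from those in which $e_R<1$ and $e_P<2$ require at least $cn$ blocks.*

*(b) Fix integers $N\ge k\ge3$ and put $\epsilon=2/(3k^2N)$. Distinguish one-action MDPs that have a $(0,\epsilon)$-abstraction with $k$ blocks from those in which $e_R<1$ and $e_P<(k-1)\epsilon$ require more than $N$ blocks.*

**Proof of Theorem 1.** For a partition $Q$, define the pseudometric

$$D_Q(s,t)=\max_a\max\left\{\frac{|r(s,a)-r(t,a)|}{\epsilon_R},\ \frac{\|\mathrm P^Q(s,a)-\mathrm P^Q(t,a)\|_1}{\epsilon_P}\right\},$$

with $0/0=0$ and $x/0=\infty$ for $x>0$. Splitting one block can increase the distances inside all the others. The algorithm therefore tries to refine $Q$ without ever splitting a block of the unknown solution. As in Karger's minimum cut algorithm [8], we bound the probability that a fixed solution survives a run.

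A run starts with $Q=\{\mathcal S\}$ and a counter $g=1$. It repeats the following steps, and fails if $|Q|$ exceeds $k$.

1. Join two states of the same block by an edge if $D_Q(s,t)\le1$. If a block is disconnected, replace it by its components and start the next iteration.
2. Let $C$ be a block of largest $D_Q$-diameter $\Delta$. Return $Q$ if $\Delta\le k-1$, or if $|Q|=1$ and $\Delta\le k$.
3. Take $s_0\in C$ from a pair at distance $\Delta$, and let $f=D_Q(s_0,\cdot)$ on $C$. Split $C$ into $\{f\le\theta\}$ and $\{f>\theta\}$, choosing $\theta$ as follows.
   - If $|Q|\le2$, choose $\theta$ uniformly among the values of $f$ below $\Delta$.
   - If $|Q|\ge3$, draw $x$ with density $g/(4x^2)$ on $[g/4,\infty)$. Fail if $x>\Delta/2$. Otherwise take $\theta=x$ or $\theta=\Delta-x$ with equal probability, and increase $g$ by $\lceil x/2\rceil$.

Connectivity makes $\Delta$ finite in Step 2. Any returned partition has the claimed errors, since a single block has zero transition error. A run has at most $k$ iterations. In Step 3, the pair consisting of the split and the new counter has polynomially many possible values, with explicit rational probabilities, so it can be sampled in expected polynomial time. It remains to show that a run returns with probability at least $n^{-2}k^{-8}$.

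*Safe splits.* Fix an $(\epsilon_R,\epsilon_P)$-abstraction with at most $k$ blocks, and call its blocks *cells*. Call $Q$ *sound* if each of its blocks is a union of cells. A sound partition has at most $k$ blocks. Merging coordinates cannot increase an $\ell_1$ distance, so for sound $Q$ every cell has $D_Q$-diameter at most $1$. Hence Step 1 preserves soundness.

Suppose that Step 3 is reached with $Q$ sound and that $C$ contains $j$ cells. Each cell $B\subseteq C$ determines an interval $[\min_Bf,\max_Bf]$ of length at most $1$. Call $\theta\in[0,\Delta]$ *safe* if it lies outside these intervals. A safe threshold preserves soundness, and

$$\text{the safe thresholds have total length at least }\Delta-j.\tag{3}$$

Since $C$ is connected and $f$ is $1$-Lipschitz, consecutive values of $f$ differ by at most $1$. The intervals $[\min_Bf,\max_Bf+1]$ therefore cover $[0,\Delta+1]$. Each has length at most $2$, so

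$$j\ge(\Delta+1)/2>k/2.\tag{4}$$

If $\theta$ is safe, the enlarged intervals of the cells below $\theta$ cover $[0,\theta]$, so there are at least $\theta/2$ such cells. By symmetry, at least $(\Delta-\theta)/2$ cells lie above $\theta$. With $x=\min\{\theta,\Delta-\theta\}$, we obtain

$$\text{each side of a safe split contains at least }\lceil x/2\rceil\text{ cells}.\tag{5}$$

*The first two splits.* If Step 3 is reached with $|Q|=1$, then $\Delta>k\ge j$. If it is reached with $|Q|=2$, then $\Delta>k-1\ge j$. In both cases (3) gives a safe threshold, and the corresponding split is chosen with probability at least $1/n$. So with probability at least $n^{-2}$, the run either returns or reaches a sound $Q$ with $|Q|\ge3$ and $g=1$.

*The remaining splits.* From this point on, as long as all thresholds are safe, we have the invariant

$$g\le k,\quad\text{and every block with more than }k/2\text{ cells has at most }k-1-g\text{ cells}.\tag{6}$$

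It holds initially because there are at least three blocks, and Step 1 preserves it. In Step 3, (4) shows that $C$ is the only block with more than $k/2$ cells. By (5), each part of $C$ has at most $j-\lceil x/2\rceil\le k-1-(g+\lceil x/2\rceil)$ cells. This gives both parts of (6) for the new counter.

We claim that, from any sound $Q$ with $|Q|\ge3$ satisfying (6), the run returns with probability at least $(g/k)^8$. We use downward induction on $|Q|$. The claim is immediate if the iteration returns, which it does when $|Q|=k$. It follows from the induction hypothesis if Step 1 splits a block.

In Step 3, (3), (4) and (6) show that the safe thresholds have total length greater than $g$. Let $G$ be the set of safe thresholds at distance $x\ge g/4$ from the nearer end of $[0,\Delta]$. Its length is at least $g/2$, and on it $\theta$ has density $g/(8x^2)$. For $u\ge0$,

$$(1+u/2)^4\ge1+2u+u^2\ge4u.$$

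Taking $u=x/g$ and squaring gives $(g+x/2)^8\ge16g^6x^2$. By the induction hypothesis, the probability of returning is at least

$$\int_G\frac{g}{8x^2}\left(\frac{g+x/2}{k}\right)^8d\theta\ \ge\ \int_G\frac2g\left(\frac gk\right)^8d\theta\ \ge\ \left(\frac gk\right)^8.$$

This proves the claim. Repeating independent runs gives the randomized algorithm.

For fixed $k$, try all of the fewer than $n$ possible splits at each visit to Step 3. There are at most $n^k$ branches, and a branch that stays sound returns. □

The lower bound uses the following consequence of the main theorem of Guruswami and Lee on almost balanced rainbow colorings.

**Lemma 1.** *[6] For every integer $q\ge2$, it is NP-hard to distinguish the following cases for a $q^2$-uniform hypergraph.*

- *Yes: the vertices can be colored with $1,\dots,q$ so that every edge contains at least $q-1$ vertices of each color.*
- *No: every coloring with two colors has a monochromatic edge.*

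**Proof of Theorem 2(a).** Put $m=k-1$ and $q=\lceil4/\epsilon\rceil$, and take a hypergraph $(W,E)$ as in Lemma 1. We build an MDP from a *ladder* and a *ring*. An accurate abstraction must cut the ladder somewhere. In the No case, any such cut forces all ring states into different blocks.

*The ladder* has anchors $c_1,\dots,c_m$ and states $v^{i,\ell}$ for $v\in W$, $1\le i<m$ and $1\le\ell<q$. We also use the notation $v^{i,0}=c_i$ and $v^{i,q}=c_{i+1}$. Assign heights

$$h(c_1)=0,\qquad h(c_i)=i\quad(i\ge2),\qquad h(v^{i,\ell})=i\quad(1\le\ell<q).$$

For $e\in E$ and $0\le\ell\le q$, let $\nu_{i,\ell,e}$ be the distribution of $v^{i,\ell}$ when $v$ is uniform in $e$.

*The ring* has states $w_p$, $p\in\mathbb Z/N\mathbb Z$. Here $N$ is a prime of polynomial size with $N\ge2|E|$ and $N^\eta$ at least the number of ladder states. In particular, $N\ge n-n^\eta$.

The actions are *turn* and the pairs $(i,\ell)$ with $1\le i<m$ and $0\le\ell<q$.

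- A ladder state $s$ has reward $0$. Under every action it moves to $w_0$ with probability $h(s)\epsilon/2\le1$, and otherwise to $c_1$.
- A ring state has reward $1$. Under *turn*, $w_p$ moves to $w_{p+1}$.
- Under $(i,\ell)$, each ring state moves according to one of the distributions $\nu_{i,\ell,e}$ or $\nu_{i,\ell+1,e}$ with $e\in E$. We assign them so that each is used by at least one ring state.

*Yes case.* Make the ring one block and form $m$ further blocks $B_1,\dots,B_m$. Put $c_i$ in $B_i$. Put $v^{i,\ell}$ in $B_{i+1}$ if the color of $v$ is at most $\ell$, and in $B_i$ otherwise. Rewards are constant on blocks. Heights in $B_i$ lie in $\{i-1,i\}$, so the transition error within $B_i$ is at most $\epsilon$.

The distribution $\nu_{i,\ell,e}$ is supported on $B_i\cup B_{i+1}$, and the balance of the coloring gives

$$\frac{\ell(q-1)}{q^2}\le\nu_{i,\ell,e}(B_{i+1})\le\frac{\ell(q-1)+q}{q^2}.$$

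Under action $(i,\ell)$, the probabilities that two ring states enter $B_{i+1}$ thus differ by less than $2/q$. Their transition error is at most $4/q\le\epsilon$. Under *turn* it is zero. We have a $(0,\epsilon)$-abstraction with $m+1=k$ blocks.

*No case.* Let $\psi$ satisfy $e_R(\psi)<1$ and $e_P(\psi)<m\epsilon\le2$. The rewards separate $w_0$ from $c_1$. The block distributions of $c_1$ and $c_m$ are therefore at distance $m\epsilon$, so

$$\psi(c_1)\ne\psi(c_m).\tag{7}$$

Choose $i$ with $\psi(c_i)\ne\psi(c_{i+1})$. Call a state red if it is in the block of $c_{i+1}$, and blue otherwise. For each $\ell$, the colors of the states $v^{i,\ell}$ give a two-coloring of $W$. Hence there is an edge $e_\ell$ for which $\nu_{i,\ell,e_\ell}$ has monochromatic support.

This support is blue for $\ell=0$ and red for $\ell=q$, so it changes from blue to red between some $\ell$ and $\ell+1$. Under action $(i,\ell)$, two ring states then move to disjoint sets of blocks. Their distance is $2$, so they lie in different blocks.

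Suppose now that $\psi(w_p)=\psi(w_{p+b})$ for some $p$ and some $b\ne0$. Since *turn* is deterministic on the ring and $e_P(\psi)<2$, the same equality holds for $p+1$, and hence for all $p$. As $N$ is prime, the whole ring lies in one block, a contradiction. Thus $|\psi|\ge N\ge n-n^\eta$. □

**Proof of Theorem 2(b).** Use the same states and ring transitions, now with $m=k$ and $q=\lceil4/\epsilon'\rceil$. Give ring states reward $0$ and each ladder state $s$ reward $h(s)\epsilon\le1$. Ladder states move to $c_1$ under *turn*, and move like $w_0$ under every other action.

In the Yes case, use $B_1,\dots,B_k$ as before and add the ring to $B_1$. The reward error is at most $\epsilon$. Under *turn*, every state moves into $B_1$. Under any other action, all block distributions are within $4/q\le\epsilon'$ of one another.

In the No case, the rewards of $c_1$ and $c_m$ differ by $k\epsilon$, so $e_R(\psi)<k\epsilon$ gives (7). The argument after (7) used only the ring transitions and $e_P(\psi)<2$, and applies unchanged. □

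**Proof of Theorem 3.** For (a), decrease $\epsilon$ to $2/m$, where $m=\lceil2/\epsilon\rceil$, and use the construction of Theorem 2(a) with $q=2m$. Give each pair $(i,\ell)$ its own ring of prime length $N$, with $N$ at least $2|E|$ and at least the size of the ladder. Keep *turn* and a single test action, which acts as $(i,\ell)$ on the corresponding ring. Any fixed ring state serves as $w_0$.

In the Yes case each ring is one block, for a total of $m+(m-1)q=O(\epsilon^{-2})$ blocks. In the No case, the argument after (7) splits one ring into $N$ blocks, and $n\le((m-1)q+1)N$.

For (b), we reduce from positive one-in-three satisfiability, which is NP-complete [11]. The question is whether a Boolean assignment makes exactly one variable true in each of a given list of triples.

Put $m=k-1$. The ladder has the same anchors as before, and a state $v^i$ of height $i$ for each variable $v$ and each $1\le i<m$. Its rewards and transitions are those of Theorem 2(a). Define

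$$\lambda_i=\tfrac23\delta_{c_i}+\tfrac13\delta_{c_{i+1}},\qquad \nu=\frac1{m-1}\sum_{i=1}^{m-1}\lambda_i.$$

For a triple $T$, obtain $\nu_{i,T}$ from $\nu$ by replacing $\lambda_i$ with the uniform distribution on $\{v^i:v\in T\}$. In place of the ring, add states $w_{i,T,p}$ for $0\le p\le N$. They have reward $1$ and next-state distribution $(1-p/N)\nu+(p/N)\nu_{i,T}$. Any one of them serves as $w_0$.

Given a solution, put $c_i$ in $B_i$, and put $v^i$ in $B_{i+1}$ if $v$ is true and in $B_i$ otherwise. Every $\nu_{i,T}$ then has the same block distribution as $\nu$. Adding one block for the states of reward $1$ gives a $(0,\epsilon)$-abstraction with $k$ blocks.

If there is no solution, let $e_R(\psi)<1$ and $e_P(\psi)<m\epsilon$. Then (7) holds, so $\psi(c_i)\ne\psi(c_{i+1})$ for some $i$. Declare $v$ true when $\psi(v^i)=\psi(c_{i+1})$. Some triple $T$ does not have exactly one true variable. The masses that $\nu$ and $\nu_{i,T}$ give to the block of $c_{i+1}$ therefore differ by at least $1/(3(m-1))$. The $N+1$ states $w_{i,T,p}$ have block distributions at pairwise distance at least $2/(3(m-1)N)>m\epsilon$, so they lie in different blocks. □

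**Remark 1.** The transition tolerance need not be known in Theorem 1. For given $k$ and $\epsilon_R$, its optimal value is a multiple of $1/L$, where $L$ is a common denominator of the transition probabilities. Bisection over these multiples, with polynomially many runs at each, gives a $(k-1)$-approximation with high probability.

**Remark 2.** In [9], an $\epsilon$-quotient of a labelled Markov chain is the exact quotient obtained after changing each row by at most $\epsilon$ in $\ell_1$. Encode the labels as distinct rewards. An $\epsilon$-quotient gives a $(0,2\epsilon)$-abstraction. Conversely, a $(0,\epsilon)$-abstraction gives an $\epsilon$-quotient that is no larger, by matching each state's block distribution to that of a representative.

So if a chain has an $\epsilon$-quotient with $k$ states, Theorem 1 finds a $2(k-1)\epsilon$-quotient with at most $k$ states. In the Yes instances of Theorem 3(b), the distributions in each block lie on a segment of length at most $\epsilon$, and its midpoint gives an $\epsilon/2$-quotient. Any factor below $k-1$ is therefore NP-hard for quotients too.

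## 4 Comparison with Bisimulation and Policy Performance

The metric $d_{\rm fix}$ does not depend on the partition, so minimizing $e_B$ is an ordinary clustering problem. The next lemma combines known results and serves as the point of comparison.

**Lemma 2.** *Given $k$ and $\tau>0$, one can find $\psi$ with $|\psi|\le k$ and $e_B(\psi)\le2\min_{|\phi|\le k}e_B(\phi)+\tau$, in time polynomial in the input size, $1/(1-\gamma)$ and $\log(1/\tau)$. Under the assumption of Theorem 1,*

$$\|V^*-V^{\pi_\psi}\|_\infty\le\frac{2}{(1-\gamma)^3}\left(2\epsilon_R+\frac{\gamma\epsilon_P}{1-\gamma}+\tau\right).\tag{8}$$

One might try to turn this $\psi$ into a model-irrelevant abstraction. The counterexample in [12] concerns a fixed partition and leaves this possibility open. A conversion does exist, but it takes a $k$th root of the error, and the exponent is optimal.

**Theorem 4.** *If $|\phi|\le k$ and $e_B(\phi)\le\delta^k$ with $0<\delta\le1$, then some coarsening of $\phi$ is a $\big(\frac{\delta}{1-\gamma},\frac{6\delta}{\gamma}\big)$-abstraction. Conversely, for all $n>k$ and $0<\delta\le1$, there is an $n$-state MDP that has a $k$-block abstraction with $e_B\le2\delta^k$, and in which $e_R<\delta$ and $e_P<2\delta$ require $n$ blocks.*

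Finally, we show that the hardness is not an artifact of Definition 1. An *abstract policy* for $\phi$ is a sequence of maps from blocks to actions, one for each time step. Define

$$e_V(\phi)=\sup_{\pi\text{ abstract}}\ \max_{\phi(s)=\phi(t)}|V^\pi(s)-V^\pi(t)|.$$

Any method that predicts the value of an abstract policy from the abstract state has worst-case error at least $e_V(\phi)/2$.

**Theorem 5.** *Fix $\gamma$, let $c_\gamma=\min\{\gamma/2,(1-\gamma)/8\}$, and fix $0<\tau<c_\gamma$ and $\eta>0$. There is a constant $k$ for which it is NP-hard to distinguish MDPs that have a $k$-block abstraction with $e_V\le\tau$ from those in which $e_V<c_\gamma$ requires at least $n-n^\eta$ blocks.*

**Proof of Lemma 2.** The iterates $d^j=F^j(0)$ are pseudometrics computable by linear programming, and $0\le d_{\rm fix}-d^j\le\gamma^j$ [4]. Choose $j$ with $\gamma^j\le\tau$. Farthest-point clustering [5] minimizes the largest $d^j$-diameter within a factor of two, which gives the first claim. Applying both parts of (2) gives (8). □

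**Proof of Theorem 4.** Definition 2 gives $e_R\le e_B/(1-\gamma)$. If $\delta\ge1/3$, the transition bound is trivial and $\phi$ itself works.

Otherwise, we merge blocks while maintaining that, after $i$ merges, all diameters are at most $D=\delta^{k-i}$. If two states in different blocks are at distance less than $D/(3\delta)$, merge their blocks. The new diameter is at most $2D+D/(3\delta)\le D/\delta$, as required. The process stops with $i\le k-1$, so $D\le\delta$, which gives the reward bound.

Let $\psi$ be the final partition and let $s,t$ share a block. Under any coupling of their next-state distributions, the next states lie in different blocks with probability at least $\frac12\|\mathrm P^\psi(s,a)-\mathrm P^\psi(t,a)\|_1$. Hence

$$D\ge d_{\rm fix}(s,t)\ge\gamma\cdot\frac{D}{3\delta}\cdot\frac12\|\mathrm P^\psi(s,a)-\mathrm P^\psi(t,a)\|_1,$$

which gives the transition bound.

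For the converse, take one action, an absorbing state $z$, and states $x_1,\dots,x_{n-1}$. State $x_1$ has reward $\delta$ and moves to $z$. All other rewards are zero. For $i\ge2$, state $x_i$ moves to $x_{i-1}$ with probability $\delta$, and otherwise to $z$. Then $d_{\rm fix}(x_i,z)=(1-\gamma)\gamma^{i-1}\delta^i$. Keeping $x_1,\dots,x_{k-1}$ as singletons and merging the rest gives $e_B\le2\delta^k$.

If $e_R<\delta$, then $x_1$ is a singleton. If $x_i$ is a singleton and $e_P<2\delta$, then so is $x_{i+1}$, its only predecessor. By induction, all blocks are singletons. □

**Proof of Theorem 5.** The value function $V$ of an abstract policy is within $e_V/2$ of a function that is constant on blocks and takes values in $[0,1/(1-\gamma)]$. This is the midpoint decomposition used in [12, Lemma 1]. For $s,t$ in a common block, it gives

$$\Big|\sum_{s'}\big(\mathrm P(s'|s,a)-\mathrm P(s'|t,a)\big)V(s')\Big|\le e_V+\frac{e_P}{2(1-\gamma)}.\tag{9}$$

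Abstract policies are closed under time shifts, so the Bellman equation and (9) imply

$$e_V\le\frac{e_R}{1-\gamma}+\frac{\gamma e_P}{2(1-\gamma)^2}.\tag{10}$$

Take $\mathrm M$ from Theorem 2(a) with $\epsilon=2/(k-1)$. Form $\mathrm M^+$ with actions $(a,b)\in\mathcal A\times\{0,1\}$, the transitions of $a$, and rewards $(r(s,a)+b)/2$. In the Yes case, (10) gives $e_V\le\gamma/((k-1)(1-\gamma)^2)$, which is at most $\tau$ for large $k$.

For the No case, let $\psi$ have evaluation error $e_V$ in $\mathrm M^+$, and let $e_R,e_P$ be its errors in $\mathrm M$. We use the bit $b$ to detect transition errors, much as [1] uses indicator value functions. Take $s,t,a$ attaining $e_P$, and a union of blocks $U$ with $\mathrm P(U|s,a)-\mathrm P(U|t,a)=e_P/2$.

Consider two abstract policies that always play $a$ and use $b=0$ except at time $1$. At that time, $\pi$ uses $b=1$ exactly on $U$, and $\pi'$ uses $b=1$ exactly off $U$. For every state $y$,

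$$V^\pi(y)-V^{\pi'}(y)=\gamma\,\mathrm P(U|y,a)-\gamma/2.$$

Comparing $y=s$ with $y=t$ gives $\gamma e_P/2\le2e_V$. The Bellman equation and (9) then bound the reward differences:

$$\frac{e_R}{2}\le e_V+\gamma e_V+\frac{\gamma e_P}{2(1-\gamma)}\le\frac{4e_V}{1-\gamma}.$$

Thus $e_V<c_\gamma$ implies $e_P<2$ and $e_R<1$. Theorem 2(a) now gives $|\psi|\ge n-n^\eta$. □

### 4.1 Discussion

Suppose that an unknown $k$-block abstraction has suboptimality bound $\beta$ in (1). Theorem 1 finds a $k$-block abstraction with bound $k\beta$. Lemma 2 finds one with bound $2\beta/(1-\gamma)^2$, up to the numerical tolerance. Once the abstraction has to be computed, the bisimulation route gives the better of these two guarantees whenever $k>2/(1-\gamma)^2$.

The instances in Theorem 5 show what this route gives up. For fixed $\gamma$, Lemma 2 efficiently finds $k$ blocks whose policy loses $O(1/k)$. There are also $k$ blocks that evaluate every abstract policy within $O(1/k)$. Yet it is NP-hard to find any substantial compression with evaluation error below the constant $c_\gamma$.

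## 5 Conclusions

We determined the approximation threshold of model irrelevance for every $k\ge3$. The factors $k$ for rewards and $k-1$ for transitions are achievable, and neither can be improved unless P = NP, even with almost no compression. Bisimulation relaxes model irrelevance enough to admit a factor of two, and converting back costs a $k$th root of the error.

Our results concern deterministic partitions and errors measured in the worst state. The thresholds for randomized encoders and for errors averaged over a data distribution are not settled here. We also leave open whether the exact factors can be attained deterministically in polynomial time when $k$ is part of the input.
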